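\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{The one-point tail determines the deepest valley of a KPZ interface}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove a Gumbel law for the minimal height of the Kardar--Parisi--Zhang (KPZ) equation over a cube of side $L\to\infty$, for flat initial condition. In dimension $d=1$ the noise is space-time white and the time is anywhere in the range $t_0\le t\le(\log L)^{2-\varepsilon}$. In each dimension $d\ge2$ the time is fixed, and the noise has arbitrary strength and is smoothed in space by a nonnegative, radial, compactly supported kernel. The centering and the scale are explicit in terms of the one-point distribution function $F$. With $a=F'/F$, the deepest valleys have density $\frac12a^2F$ for $d=1$ and $(R(0)a^2/2\pi d)^{d/2}F$ for $d\ge2$, where $2R$ is the spatial covariance of the noise. For $d=1$ and $\log L$ of order $t^2$, the depth of the minimum and the size of its fluctuations are given by the Coulomb-gas rate function. The method rests on convexity of the height in the noise and needs no formula for $F$.
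\end{abstract}

The Kardar--Parisi--Zhang (KPZ) equation \cite{KPZ} is the standard model of a randomly growing interface, and its exponential describes a population in a fluctuating environment. In both interpretations the quantity that matters is often an extreme one. A film fails at its thinnest spot, wherever that spot happens to be. This Letter finds the law of the lowest point of a large KPZ interface.

We consider
\begin{equation}\label{kpz}
\partial_th=\Delta h+|\nabla h|^2+\xi,\qquad h(0,x)=0,\qquad x\in\R^d .
\end{equation}
As usual this means $h=\log Z$, where $Z$ is the It\^o solution of $\partial_tZ=\Delta Z+\xi Z$ with $Z(0,\cdot)=1$. The noise is $\xi=\sqrt2\,\varphi*W$, where $W$ is space-time white noise and the convolution is in space. We observe $h(t,\cdot)$ on $[0,L]^d$ as $L\to\infty$, in one of two settings.
\begin{itemize}
\item[(I)] $d=1$ and $\varphi$ is the Dirac mass. The time may depend on $L$, subject to $t_0\le t\le(\log L)^{2-\varepsilon}$ for fixed $t_0,\varepsilon>0$.
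\item[(II)] $d\ge2$ and $\varphi\ge0$ is any nonzero, smooth, radial function of compact support. The time $t>0$ is fixed. We put $R=\varphi*\varphi$.
\end{itemize}

In one dimension the left tail at a \emph{single} point is well understood. For droplet initial condition, which is exactly solvable \cite{ACQ}, the event $h(t,0)+\frac t{12}\le zt$ with $z<0$ has probability $\exp(-t^2\Phi_-(z)+o(t^2))$, where
\begin{equation}\label{Phi}
\Phi_-(z)=\frac{4}{15\pi^6}(1-\pi^2z)^{5/2}-\frac{4}{15\pi^6}+\frac{2z}{3\pi^4}-\frac{z^2}{2\pi^2}.
\end{equation}
This function was found in \cite{SMP}, derived from a Coulomb gas by Corwin, Ghosal, Krajenbrink, Le Doussal and Tsai \cite{CGKLT}, and established rigorously in \cite{Tsai,CC}. Finite-time bounds are proved in \cite{CG1,CG2}. One motivation offered in \cite{CGKLT} is the expectation that one-point tails govern the extreme heights of a long substrate, and through them the failure rates of grown films.

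The results of this kind that we know of concern the leading order. See \cite{CJK,Chen} for the maximum, \cite{BB} for the Airy processes, and the recent work \cite{Pu} for the minimum with flat initial condition. To our knowledge no limit law for the minimum of \eqref{kpz} has been proved in any dimension. The difficulty is that a deep valley is a collective event, which rearranges the noise in a large region of space-time. Extreme-value theory \cite{LLR} requires the probability of such a valley, relative to the one-point tail, up to a factor $1+o(1)$. It also requires regularity of the tail on a very fine scale. Large deviation estimates give neither, and for $d\ge2$ no exact solution is available.

Our aim is to supply both. Let $F(u)=\P(h(t,0)\le u)$, which is positive and log-concave (Section A). Define
\begin{equation}\label{def}
F(s)=L^{-d},\qquad a=\frac{F'(s)}{F(s)},\qquad
\N=\begin{cases}a^2/2&\text{in case (I)},\\[3pt]
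\Big(\dfrac{R(0)\,a^2}{2\pi d}\Big)^{d/2}&\text{in case (II)},\end{cases}
\end{equation}
with $F'$ the right derivative. We will see that $a$ lies between two positive powers of $\log L$.

\begin{theorem}\label{main}
In case (I) and in case (II), for every $y\in\R$,
\[
\lim_{L\to\infty}\P\Big(\min_{[0,L]^d}h(t,\cdot)>s+\frac{y-\log\N}{a}\Big)=\exp(-e^y).
\]
More generally, if $A_1,\dots,A_k\subset[0,1]^d$ are closed boxes with disjoint nonempty interiors, then
\[
\lim_{L\to\infty}\P\Big(\min_{LA_j}h(t,\cdot)>s+\frac{y_j-\log\N}{a}\ \text{ for all }j\Big)=\exp\Big(-\sum_j|A_j|e^{y_j}\Big).
\]
\end{theorem}

Thus the valleys that reach a level $u$ near the minimum behave like Poisson points of density $\N F(u)$. The factor $\N$ depends on time only through $a$. In case (II) it depends on the kernel only through $a$ and $R(0)$. For a two-dimensional film it equals $R(0)a^2/4\pi$.

Case (I) includes all fixed times, and also the regime described by \eqref{Phi}.

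\begin{corollary}\label{cor}
Let $d=1$ with white noise, let $t\to\infty$, and suppose $t^{-2}\log L\to\lambda\in(0,\infty)$. Let $z<0$ solve $2\Phi_-(z)=\lambda$. Then $t^{-1}(\min_{[0,L]}h+\frac t{12})\to z$ in probability, and the scale of the Gumbel fluctuations is $1/a\sim1/(2|\Phi_-'(z)|\,t)$.
\end{corollary}

We now describe the three steps of the argument. Complete proofs are in the Supplementary Material.

\smallskip
\noindent\textbf{Regularity of the tail.}
The height is a convex function of the noise, so $F(u)\le F(s)e^{a(u-s)}$ for all $u$. The probability that a cube of moderate size contains a valley obeys the same bound, up to a power of $\log L$. On the other hand, a constant added to the noise near the cube lifts the interface there almost rigidly. The minimum over the cube therefore contains an independent Gaussian summand, and the logarithm of its distribution function is semiconvex. These two one-sided properties force the distribution function to be exponential on the scale $1/a$. Gaussian shifts are a classical source of lower bounds on fluctuations \cite{WA}.

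\smallskip
\noindent\textbf{Separation of valleys.}
It remains to compare $\E\sup_xZ(t,x)^{-a}$ with $\E Z(t,0)^{-a}$. As for Gaussian processes \cite{Pick,DY}, we do so under a tilted measure $\Q_x$, with density essentially proportional to $Z(t,x)^{-a}$. By convexity, the noise under $\Q_x$ is at least as concentrated as white noise. Its mean is a trough which follows the directed polymer ending at $x$. A linear statistic of the noise can then distinguish $\Q_x$ from $\Q_{x'}$, which shows that two separated points are rarely both very low.

\smallskip
\noindent\textbf{The bottom of a valley.}
The value of $\N$ comes from the time dependence of $\E Z^{-a}$. The noise increases this quantity and diffusion decreases it. For $d=1$ we show that any structure inherited from earlier times would make it decrease overall, whereas it is nondecreasing in $t$. Hence only the last moments of the noise shape the bottom of the valley, and they give the Brownian constant $\frac12$. For $d\ge2$ the bottom is a paraboloid whose Hessian is deterministic to leading order. It\^o's formula gives
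\[
\partial_t\log\E Z^{-a}=a(a+1)R(0)-a\,\frac{\E[Z^{-a-1}\Delta Z]}{\E Z^{-a}} .
\]
We show that the left side is $o(a^2)$, which fixes the trace of the Hessian at $aR(0)$.

\smallskip
\noindent\textbf{Extensions and Summary.}
In cases (I) and (II), the limit law of the minimal height is determined by the one-point distribution through \eqref{def}. This confirms the expectation of \cite{CGKLT} for the minimum at the level of fluctuations, also in dimensions where the equation is not known to be integrable. Two regimes remain open. For $d=1$ our argument needs $a$ to be large, and it does not reach substrates whose length is only a power of $t$. For $d\ge2$ we have not allowed $t$ to grow with $L$.

\bigskip
\begin{center}\large Supplementary Material\end{center}

Put $I=d\log L=-\log F(s)$ and $\Lambda=t+\sqrt{tI}$. Limits are taken as $L\to\infty$. Constants $c,C>0$ depend only on the fixed data in (I) or (II), and may change from line to line. A quantity is \emph{negligible} if it is $O(I^{-A})$ for every $A$. We write $\F_t$ for the filtration of $W$, and $\theta_B(u)=\P(\min_Bh(t,\cdot)\le u)$ for a cube $B$.

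\section*{A) Convexity and a priori bounds}

\subsection*{A.1) Partition functions}

Let $p_\tau(x)=(4\pi\tau)^{-d/2}e^{-|x|^2/4\tau}$. Write the Green function of the equation for $Z$ as $G(t',y;t,x)=p_{t-t'}(x-y)\Gamma(t',y;t,x)$. We use the following standard facts; see \cite{AJRS} for white noise, and the Feynman--Kac formula for smooth noise. The kernel $G$ satisfies the Chapman--Kolmogorov identity. The field $\Gamma$ is positive and continuous, has mean one, and depends only on the noise in $[t',t]$. Its law is invariant under separate translations of $x$ and $y$. If $\delta=t-t'\le1$, then, omitting the times,
\begin{equation}\label{short}
\|\Gamma-1\|_k\le C_k\sqrt{v(\delta)},\qquad
\|\Gamma(y,x)-\Gamma(y,x')\|_k\le C_k\begin{cases}|x-x'|^{1/2}&\text{in (I)},\\ \sqrt\delta\,|x-x'|&\text{in (II)}.\end{cases}
\end{equation}
Here $v(\delta)=\sqrt\delta$ in (I) and $v(\delta)=\delta$ in (II).

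A \emph{partition function} is an average of the Feynman--Kac weight over Brownian paths or bridges, with deterministic nonnegative weights on the paths. The polymer ending at $(t,x)$ has density $\pi_\tau(y)=Z(t-\tau,y)G(t-\tau,y;t,x)/Z(t,x)$ at time $t-\tau$.

\begin{lemma}\label{convex}
(a) For partition functions $Z_1,\dots,Z_k$, the function $y\mapsto\P(\log Z_i\le y_i\ \forall i)$ is log-concave. If $k=1$, its composition with the Gaussian quantile function is concave.

(b) Partition functions, and their extrema over cubes, satisfy the FKG inequality.

(c) Let $V$ be convex and increasing with bounded derivative, and let $\Q$ have density proportional to $e^{-V(h(t,x))}$. For bounded, compactly supported $g$,
\begin{gather*}
\Q\big(|W(g)-\E_\Q W(g)|\ge y\|g\|_2\big)\le2e^{-y^2/2},\\
\E_\Q W(g)=-\sqrt2\,\E_\Q\Big[V'(h(t,x))\int_0^t\!\!\int(\varphi*g)(t-\tau,y)\pi_\tau(y)\,dy\,d\tau\Big].
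\end{gather*}

(d) For convex $\Psi\ge0$, the mean $\E\Psi(Z(t,0))$ is nondecreasing in $t$.
\end{lemma}

\begin{proof}
Condition on the integrals of $W$ over finitely many disjoint dyadic cells, normalized to be standard Gaussians $w_j$. A partition function becomes an average over paths of $\exp\sum_j(l_jw_j-l_j^2/2)$, where $l_j\ge0$ depends on the path. Its logarithm is convex and increasing in $w$. In this finite setting, (a) follows from the inequalities of Pr\'ekopa and Ehrhard \cite{Pre,Ehr}, and (b) from \cite{EPW}. The Brascamp--Lieb inequality \cite{BL} bounds the variance of $W(g)$ by $\|g\|_2^2$ under every linear tilt of $\Q$, which gives the concentration in (c).

These statements pass to the limit by martingale convergence. For (c) we use Jensen's inequality and the negative moments in \eqref{neg} below, which rely only on (a). The formula for the mean is Gaussian integration by parts. For (d), the conditional mean of $Z(t,0)$ given the noise in $[t-t',t]$ has the law of $Z(t',0)$.
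\end{proof}

For small $\delta$, \eqref{short} gives $\P(|\log\Gamma|\ge C\sqrt v)\le\frac14$. As in \cite{PV}, the concavity in (a) improves this to $\P(\log\Gamma\le-y)\le2e^{-cy^2/v}$ for $y\ge0$. Let $\bar\Gamma$ be an average of $\Gamma$ against a probability measure that is independent of the time layer. By Jensen's inequality, and by iteration over layers, for all $k\ge0$,
\begin{equation}\label{neg}
\E\max(1,\bar\Gamma^{-k})\le Ce^{Ck^2v(\delta)},\qquad \E Z(t,0)^{-k}\le e^{C(1+k^2)t}.
\end{equation}

\begin{lemma}\label{confine}
Let $B$ be a cube of side $r\ge0$, let $0<\delta\le t$ and let $D\ge1$. For $x\in B$, let $Z'(x)$ be the contribution to $Z(t,x)$ of the paths that stay within sup-distance $D$ of $B$ during $[t-\delta,t]$. Then
\[
\E\sup_B(Z-Z')\le C(1+r)^d(1+\delta^{-1})^Ce^{Ct-cD^2/\delta}.
\]
Moreover $\min_B\log Z'$ is the sum of a centered Gaussian of variance $1/\kappa$ and an independent variable, where $\kappa\le C(r+D)^d/\delta$.
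\end{lemma}

\begin{proof}
A Brownian path leaves the region with probability at most $Ce^{-cD^2/\delta}$. Cauchy--Schwarz in the Feynman--Kac formula for the $k$th moment gives $\|Z-Z'\|_k\le e^{C_kt-cD^2/\delta}$. The mild equations, with the free and the Dirichlet heat kernel, bound the $L^k$ norms of the increments of $Z$ and $Z'$ by $e^{C_kt}(1+\delta^{-1})^C|x-x'|^{1/2}$. Take the geometric mean of these two bounds and apply Kolmogorov's criterion on unit cubes.

Choose $g$ constant on the product of $[t-\delta,t]$ and a cube of side $r+2D+C$, and zero elsewhere, so that $\sqrt2\,\varphi*g=1/\delta$ on the confining region. Replacing $W$ by $W+\lambda g$ adds exactly $\lambda$ to $\log Z'$. So $\log Z'-W(g)/\|g\|_2^2$ is independent of $W(g)$, and we take $\kappa=\|g\|_2^2$.
\end{proof}

Apply this with $B=\{0\}$, $\delta=t$ and $D^2=Ct(t+|u|)$. We have $\P(Z'\le2)\ge\frac12$ and $\P(Z-Z'\le e^u/2)\ge\frac12$. The Gaussian summand and FKG then give
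\begin{equation}\label{lower}
F(u)\ge\tfrac12\P(Z'\le e^u/2)\ge\exp\big(-(C+t+|u|)^C\big).
\end{equation}
So $\log F$ is finite and concave, and $s$ and $a$ are well defined.

\subsection*{A.2) The size of $s$ and $a$}

\begin{lemma}\label{size}
We have $-C\Lambda\le s<0$, $a\ge cI/\Lambda$ and $I^c\le a\le I^C$. In case (II), $|s|\le I^{1/3+o(1)}$ and $a\ge I^{2/3-o(1)}$.
\end{lemma}

\begin{proof}
The bounds on $s$ follow from \eqref{neg} and the bounds on $F$ just given, together with the bound on the median below when $t$ is large. Concavity gives $a\le-\log F(s-1)\le I^C$. It also gives $a\ge(I-\log2)/(m-s)$, where $m\le\log2$ is the median. Hence $a\ge cI/\Lambda$.

In case (I) we use the tail bounds of \cite{CG2} for flat data. They imply $m\le-\frac t{12}+Ct^{1/3}$. They also imply, for each $\eta>0$, all $t\ge t_0$ and all large $\sigma$,
\[
F\big(-\tfrac t{12}-\sigma t^{1/3}\big)\le3\exp\big(-c_\eta\min(t^{1/3}\sigma^{5/2},\sigma^{3-\eta})\big).
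\]
Therefore $m-s\le C_\eta(t^{1/5}I^{2/5}+t^{1/3}I^{1/(3-\eta)})\le I^{1-c}$ for small $\eta$, because $t\le I^{2-\varepsilon}$.

In case (II), fix $\gamma\in(\frac12,1)$. Add $w\tau^\gamma U$ to the Brownian path at backward time $\tau$, with $U$ uniform in a unit cube. This costs entropy at most $Cw^2$. By Jensen's inequality $h(t,0)\ge-Cw^2-R(0)t+W(g)$, where
\[
\|g\|_2^2\le C\int_0^t\min\big(1,(w\tau^\gamma)^{-d}\big)d\tau\le Cw^{-1/\gamma}.
\]
Taking $w^2=c|s|$ gives $I\ge c|s|^{2+1/(2\gamma)}$. Now let $\gamma\downarrow\frac12$.
\end{proof}

Set $\ell=a^{-2}$ in (I) and $\ell=a^{-1}$ in (II), so that $v(\ell^2)=a^{-2}$. Call a convex function $V$ \emph{admissible} if $|V'-a|\le\omega$ and $V''\le\omega^2$ for some $\omega=o(a)$. Then $\Psi(z)=e^{-V(\log z)}$ is decreasing and convex, and $\Psi(\gamma z)\le\Psi(z)\max(1,\gamma^{-2a})$. We write
\[
\Psi_x=\Psi(Z(t,x)),\qquad M=\E\Psi_0,\qquad d\Q_x=M^{-1}\Psi_x\,d\P,\qquad\Q=\Q_0 .
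\]

\begin{lemma}\label{dom}
(a) Fix $K$. For layers of duration at most $K\ell^2$, the suprema over $|x|\le K\ell$ of $a|\Gamma(y,x)-1|$ and of $\Gamma(y,x)^{-2a}$ are bounded in every $L^k$, uniformly in $y$.

(b) For admissible $V$,
\[
\E\Big[\sup_{[0,\ell]^d}\Psi_x\,\Big|\,\F_{t-\ell^2}\Big]\le C\int p_{2\ell^2}(y)\Psi(Z(t-\ell^2,y))\,dy .
\]
In particular $\E\sup_{[0,\ell]^d}\Psi_x\le CM$.

(c) If $B$ has side at most $I^3$, then $\E\sup_BZ^{-a}\le I^Ce^{-as}F(s)$. Hence $\theta_B(u)\le I^Ce^{a(u-s)}F(s)$ for all $u$.
\end{lemma}

\begin{proof}
By \eqref{short} and \eqref{neg}, both fields in (a) have bounded moments, and their increments have $L^k$ norm $O((|x-x'|/\ell)^{1/2})$. Apply Kolmogorov's criterion. For (b), Jensen's inequality gives
\[
\Psi_x\le\int p_{\ell^2}(x-y)\max\big(1,\Gamma(y,x)^{-2a}\big)\Psi(Z(t-\ell^2,y))\,dy .
\]
Use (a), the bound $p_{\ell^2}(x-y)\le Cp_{2\ell^2}(y)$, and Lemma \ref{convex}(d).

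For (c), write $\E Z^{-a}=\int ae^{-au}F(u)\,du$. The integrand never exceeds $ae^{-as}F(s)$, by log-concavity. For large $C$, the range $|u|>I^C$ contributes at most $e^{-I}$, by \eqref{neg} with $k=2a$. Finally apply (b) with $V(u)=au$.
\end{proof}

\section*{B) Regularity of the tail and proof of Theorem \ref{main}}

In Lemma \ref{confine} take $r\le I^3$, $\delta\ge1/\Lambda$ and $D^2=C_1\delta\Lambda$ with $C_1$ large. Then $\E\sup_B(Z-Z')\le e^{s-3\Lambda}$. Put $\iota=e^{-\Lambda}$ and $\theta_B'(u)=\P(\min_B\log Z'\le u)$, so that $\theta_B\le\theta_B'$. For $|u-s|\le1$, FKG and Markov's inequality give
\begin{equation}\label{compare}
\P\Big(\min_B\log Z'\le u,\ \min_Bh>u+\iota\Big)\le\iota\,\theta_B'(u),
\qquad\text{so}\qquad\theta_B'(u)\le\frac{\theta_B(u+\iota)}{1-\iota}.
\end{equation}

\begin{lemma}\label{reg}
There is $c_0\in(0,\frac14)$ with $I^{2c_0}=o(a)$ for which the following holds. If $B$ is a point or a cube of side $\log I$, then $\theta_B(s+u)\sim e^{au}\theta_B(s)$, uniformly in $|u|\le I^{2c_0}/a$.
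\end{lemma}

\begin{proof}
In case (I) take $\delta=t$. Then $\kappa\le C\sqrt{\Lambda/t}\le C\sqrt a$ by Lemma \ref{size}. In case (II) take $\delta=1/\Lambda$. Then $\kappa\le C(\log I)^d\sqrt I$, while $a^2\ge cI$. In both cases $\bar\kappa=\max(\kappa,1)\le a^2I^{-c}$. Consider
\[
\psi(u)=\log\frac{\theta_B'(s+u)}{F(s)}-au+\frac{\bar\kappa u^2}2,\qquad|u|\le\bar\kappa^{-1/2}.
\]
This function is convex, because $\theta_B'$ is a convolution with a Gaussian of variance $1/\kappa$. We have $\psi(0)\ge0$. By \eqref{compare} and Lemma \ref{dom}(c), we also have $\psi\le C\log I$. So on the middle half of the interval $\psi$ has Lipschitz constant at most $C\sqrt{\bar\kappa}\log I$. For small $c_0$ this proves the claim for $\theta'_B$ on twice the stated range, and \eqref{compare} transfers it to $\theta_B$.
\end{proof}

From now on we fix the admissible function
\[
V(u)=au+\log\cosh\big(\omega(u-s)\big),\qquad\omega=aI^{-c_0}.
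\]
The second term keeps the tilted height within the range of Lemma \ref{reg}. Note that
\begin{equation}\label{M}
e^{-as}F(s)\le M\le I^Ce^{-as}F(s).
\end{equation}
The next statement is proved in Section C for case (I) and in Section D for case (II).

\begin{proposition}\label{count}
(i) If $B$ has side $r=\log I$, then $\E\sup_B\Psi_x\sim\N r^dM$.

(ii) For unit cubes $B_1,B_2$ at distance at least $1$, the quantity $M^{-1}\E\min(\sup_{B_1}\Psi_x,\sup_{B_2}\Psi_x)$ is negligible, uniformly in the cubes.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{main}]
Let $B$ be a point or a cube of side $r=\log I$. Then
\[
\E\sup_B\Psi_x=\int V'(u)e^{-V(u)}\theta_B(u)\,du\sim\frac{\pi a}{\omega}e^{-as}\theta_B(s).
\]
Here we used Lemma \ref{reg} for $|u-s|\le I^{2c_0}/a$, and Lemma \ref{dom}(c) elsewhere. Divide the formula for the cube by the formula for the point, and index cubes by their side. Proposition \ref{count}(i) gives $\theta_r(s)\sim\N r^dF(s)$. Put $u_y=s+(y-\log\N)/a$, so that $|u_y-s|\le C(\log I)/a$. Lemma \ref{reg} yields $\theta_r(u_y)\sim e^y(r/L)^d$, locally uniformly in $y$.

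Let $r_+=I^3$. A cube of side $r_+$ is covered by $(1+o(1))(r_+/r)^d$ cubes of side $r$. It also contains $(1-o(1))(r_+/r)^d$ such cubes at mutual distance at least $1$. By Proposition \ref{count}(ii), \eqref{M} and Markov's inequality, the probability that some two of the latter both reach the level $u_y$ is a negligible multiple of $F(s)$. The Bonferroni inequalities give
\begin{equation}\label{block}
\theta_{r_+}(u_y)\sim e^y(r_+/L)^d .
\end{equation}

Cover each $LA_j$ by $(1+o(1))|A_j|(L/r_+)^d$ cubes of side $r_+$. FKG and \eqref{block} give the lower bound in the theorem.

For the upper bound use confinement with $\delta=t$, for which $D=O(I^2)$. Place $n_j=(1-o(1))|A_j|(L/r_+)^d$ cubes of side $r_+$ in $LA_j$, all at mutual sup-distance more than $2D+C$. Their confined partition functions are independent. By \eqref{compare}, the probability in the theorem is at most
\[
\prod_j\big(1-\theta'_{r_+}(u_{y_j}-\iota)\big)^{n_j}+\iota\sum_jn_j\theta'_{r_+}(u_{y_j}-\iota).
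\]
By \eqref{compare} and \eqref{block}, $n_j\theta'_{r_+}(u_{y_j}-\iota)\to|A_j|e^{y_j}$.
\end{proof}

\section*{C) Valleys in one dimension}

\subsection*{C.1) The tilted polymer near its endpoint}

\begin{lemma}\label{width}
Let $\bar Z=\int p_\tau(y)Z(t-\tau,y)\,dy$. Uniformly in $0<\tau\le a^{-3}$,
\[
\E_\Q\|\pi_\tau-p_\tau\|_{L^1}\to0,\qquad\E_\Q\int p_\tau(y)\Big|\frac{Z(t-\tau,y)}{\bar Z}-1\Big|dy\to0 .
\]
The same holds when $t$ is replaced by $t-\ell^2$ throughout, with the same $V$.
\end{lemma}

\begin{proof}
Fix $\eta>0$. By Markov's inequality and Lemma \ref{convex}(d), for every $y$,
\[
\Q\big(Z(t-\tau,y)<e^{-\eta}Z(t,0)\big)\le e^{-a\eta/2}M^{-1}\E\Psi(Z(t-\tau,y))\le e^{-a\eta/2}.
\]
Put $\bar\Gamma=Z(t,0)/\bar Z$. Since $\E[\Psi_0|\F_{t-\tau}]\ge\Psi(\bar Z)$, the conditional density of $\Q$ given $\F_{t-\tau}$ is at most $\max(1,\bar\Gamma^{-2a})$. By \eqref{neg} and Cauchy--Schwarz, each of the events $\{\bar\Gamma<e^{-\eta}\}$ and $\{\Gamma(y,0)<e^{-\eta}\}$ has $\Q$-probability at most $C\exp(Ca^2\sqrt\tau-c\eta^2/\sqrt\tau)$, which tends to $0$.

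So $\pi_\tau(y)/p_\tau(y)$ and $Z(t-\tau,y)/\bar Z$ are at least $e^{-2\eta}$ with $\Q$-probability tending to one, uniformly in $y$. Both have mean one against $p_\tau$, and the claims follow.
\end{proof}

\subsection*{C.2) Separation}

Let $S_j$ be the supremum of $\Psi_x$ over $[j\ell,(j+1)\ell]$.

\begin{lemma}\label{sep}
For $j\ge1$, $\ \E\min(S_0,S_j)\le CM\exp(-c\min(j,\sqrt a))$.
\end{lemma}

\begin{proof}
Put $t'=t-\ell^2$, $b=\min(j\ell/2,a^{-3/2})$ and $\tau=c_1b^2$, with $c_1$ small. Let $g$ be the indicator of $[t'-\tau,t']\times[-b,b]$, and let $\Q'_y$ be the tilt by $\Psi(Z(t',y))$. By Lemmas \ref{convex}(c) and \ref{width}, the $\Q_y'$-mean of $W(g)$ is at most $-a\tau$ if $|y|\le b/2$. It is at least $-a\tau/2$ if $|y|\ge3b/2$.

Let $E=\{W(g)\le-3a\tau/4\}\in\F_{t'}$. Since $\|g\|_2^2=2b\tau$, we get $\Q'_y(E^c)\le2e^{-ca^2b}$ for $|y|\le b/2$, and $\Q'_y(E)\le2e^{-ca^2b}$ for $|y-j\ell|\le b/2$. By Lemmas \ref{dom}(b) and \ref{convex}(d),
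\[
\E\min(S_0,S_j)\le\E[S_0;E^c]+\E[S_j;E]\le CM\big(e^{-ca^2b}+e^{-c(b/\ell)^2}\big).
\]
Finally $a^2b=b/\ell=\min(j/2,\sqrt a)$.
\end{proof}

\subsection*{C.3) The bottom of the valley}

Let $\mathbf b$ be a standard Brownian motion and $\mathcal H(n)=\E\sup_{[0,n]}e^{\mathbf b(x)-x/2}$. It is classical that $\mathcal H(n)/n\to\frac12$ \cite{Pick}.

\begin{lemma}\label{local}
For each fixed integer $n\ge1$, $\ M^{-1}\E\sup_{[0,n\ell]}\Psi_x\to\mathcal H(n)$.
\end{lemma}

\begin{proof}
Write $Z_{\sigma,x}=Z(t-\sigma\ell^2,x\ell)$. Fix $K>2$ and let $\F=\F_{t-K\ell^2}$. For $\sigma\in\{0,1\}$ put
\[
\bar Z_{\sigma,x}=\E[Z_{\sigma,x}|\F]=\int p_{K-\sigma}(x-z)Z_{K,z}\,dz,\qquad m_{\sigma,x}=\E[\Psi(Z_{\sigma,x})|\F].
\]
By Jensen's inequality and \eqref{neg}, $1\le m_{\sigma,x}/\Psi(\bar Z_{\sigma,x})\le C_K$. On $\F$, the measure $\Q_{x\ell}$ has density $m_{0,x}/M$. Call a quantity \emph{small} if it tends to zero when $L\to\infty$ and then $K\to\infty$.

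\emph{Step 1: linearizing the last layer.} Define the Gaussian field
\[
N_{\sigma,x}=\sqrt2\,a\int_{t-K\ell^2}^{t-\sigma\ell^2}\!\!\int p_{t-\sigma\ell^2-t'}(x\ell-z)\,W(dt'dz).
\]
It is independent of $\F$, its law does not depend on $L$, and its variance is $\nu_\sigma=\sqrt{2(K-\sigma)/\pi}$. Let $J$ be a fixed compact interval. Suppose that $\int p_{K-\sigma}(x-z)|Z_{K,z}/\zeta-1|\,dz\to0$ at both endpoints $x$ of $J$, for some $\F$-measurable $\zeta>0$. We claim that then
\begin{equation}\label{lin}
\E\Big[\sup_{x\in J}\Big|\frac{\Psi(Z_{\sigma,x})}{\Psi(\bar Z_{\sigma,x})}-e^{-N_{\sigma,x}}\Big|\ \Big|\ \F\Big]\to0,
\end{equation}
at a rate that depends on the past only through these two integrals.

Indeed, $Z_{\sigma,x}/\bar Z_{\sigma,x}$ is the average of $\Gamma$ against $\mu_x(z)=p_{K-\sigma}(x-z)Z_{K,z}/\bar Z_{\sigma,x}$. A heat kernel centered in $J$ is at most a constant times the sum of the two kernels centered at the endpoints. Therefore $\int\sup_{x\in J}|\mu_x(z)-p_{K-\sigma}(x-z)|\,dz\to0$. By Lemma \ref{dom}(a), we may replace $\mu_x$ by the heat kernel in $a(Z_{\sigma,x}/\bar Z_{\sigma,x}-1)$.

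The resulting field has first chaos $N_{\sigma,x}$, and its higher chaoses have $L^2$ norm $O_K(1/a)$. By \eqref{short} and Kolmogorov's criterion, they tend to zero uniformly on $J$ in probability. Since $V'\sim a$, the supremum in \eqref{lin} tends to zero in conditional probability. It is bounded in conditional $L^2$, by Jensen's inequality and Lemma \ref{dom}(a). This proves \eqref{lin}.

\emph{Step 2: the inherited profile is flat.} Let $\hat\E$ denote expectation under $\Q\otimes p_1(y)dy$, and set
\[
U=a\Big(\frac{\bar Z_{1,y}}{\bar Z_{0,0}}-1\Big),\qquad
\rho=\frac{\Psi(\bar Z_{1,y})}{\Psi(\bar Z_{0,0})},\qquad
\chi=\frac{m_{1,y}}{\rho\,m_{0,0}} .
\]
Then $\int p_1U\,dy=0$ and $\chi\ge1/C_K$. Monotonicity in time, Lemma \ref{convex}(d), gives
\begin{equation}\label{mono}
\hat\E[\rho\chi]\le1 .
\end{equation}
In particular $\hat\E\rho\le C_K$. Since $\rho\ge e^{-U/2}$ when $U<0$, the negative part $U_-$ is uniformly integrable for fixed $K$.

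For each $y$, the ratio $p_{K-1}(y-z)/p_K(z)$ is bounded in $z$. So Lemma \ref{width} allows us to apply \eqref{lin} at the points $(0,0)$ and $(1,y)$. It shows that $\chi\to e^{-\eta_K}$ in probability, where $\eta_K=(\nu_0-\nu_1)/2$ tends to $0$ as $K\to\infty$. Hence the event $E=\{\chi\ge e^{-2\eta_K}\}$ has probability tending to one.

Put $\lambda=V'(\log\bar Z_{0,0})/a$. As a function of $U$, the quantity $\rho-1+\lambda U$ is convex and nonnegative, vanishes at $0$, and converges locally uniformly to $e^{-U}-1+U$. By \eqref{mono} and $\hat\E[\lambda U]=0$,
\[
\hat\E[\rho-1+\lambda U;E]\le e^{2\eta_K}-1+o(1)+2\hat\E[U_-;E^c]=e^{2\eta_K}-1+o(1).
\]
It follows that $\hat\E[|U|;E]$ is small, and then that $\hat\E|U|=2\hat\E U_-$ is small. So $\rho\chi$ is close to $1$ in probability. By \eqref{mono}, $\hat\E|\rho\chi-1|\le2\hat\E(1-\rho\chi)_+$ is small too. In other words,
\begin{equation}\label{tv}
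\int p_1(y)e(y)\,dy\ \text{ is small},\qquad\text{where }\ e(y)=M^{-1}\E|m_{1,y}-m_{0,0}|\le2 .
\end{equation}
By stationarity, $M^{-1}\E|m_{0,n}-m_{0,0}|\le e(y)+e(y-n)$ for every $y$. So the total variation distance between $\Q$ and $\Q_{n\ell}$ on $\F$ is small.

\emph{Step 3: the supremum.} Fix $\eta>0$ and let $\epsilon_L\to0$ slowly. Let $\G_x\in\F$ be the event that
\[
\int p_K(x-z)\Big|\frac{Z_{K,z}}{\bar Z_{0,x}}-1\Big|dz\le\epsilon_L
\quad\text{and}\quad
\int p_1(x-y)\Big|\frac{\bar Z_{1,y}}{\bar Z_{0,x}}-1\Big|dy\le\frac\eta a .
\]
Put $\G=\G_0\cap\G_n$. By Lemma \ref{width} and Step 2, $\Q(\G^c)$ is small. By Lemma \ref{dom}(b),
\[
M^{-1}\E\Big[\sup_{[0,n\ell]}\Psi_x;\G^c\Big]\le C\sum_{j=0}^{n-1}\int p_2(y-j)\big(\Q(\G^c)+e(y)\big)dy,
\]
which is small by \eqref{tv}.

On $\G$, the overlap of the kernels $p_1(y)$ and $p_1(n-y)$ gives $\bar Z_{0,n}/\bar Z_{0,0}=1+O_n(\eta/a)$. Bounding $p_1(x-y)$ by a multiple of their sum extends this estimate to all $\bar Z_{0,x}$ with $x\in[0,n]$. Now \eqref{lin} with $J=[0,n]$ gives, on $\G$,
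\[
\E\Big[\sup_{[0,n\ell]}\Psi_x\,\Big|\,\F\Big]=m_{0,0}\,e^{O_n(\eta)}\Big(\E\sup_{[0,n]}e^{-N_{0,x}-\nu_0/2}+o(1)\Big).
\]
Put $Y_x=N_{0,0}-N_{0,x}$. Tilting by $e^{-N_{0,0}-\nu_0/2}$ turns the last expectation into $\E\sup e^{Y_x-\frac12\operatorname{Var}Y_x}$. As $K\to\infty$,
\[
\operatorname{Var}(Y_x-Y_{x'})=2\int_0^{2K}\big(p_\tau(0)-p_\tau(x-x')\big)d\tau\ \uparrow\ |x-x'|.
\]
So this expectation tends to $\mathcal H(n)$, with uniform integrability coming from Gaussian concentration. Let $L\to\infty$, then $K\to\infty$, then $\eta\to0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{count} in case (I)]
Part (ii) follows by summing Lemma \ref{sep} over $O(a^4)$ pairs of cells.

For (i) we use the double sum of \cite{Pick}. Cut $B$ into blocks of length $n\ell$, with suprema $T_i$. Then
\[
\sum_iT_i-\sum_{i<j}\min(T_i,T_j)\le\max_iT_i\le\sum_iT_i .
\]
Each block boundary separates $j$ pairs of cells whose indices differ by $j$. By Lemma \ref{sep}, the mean of the double sum is therefore at most $CM$ per block, with $C$ independent of $n$. By Lemma \ref{local},
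\[
M^{-1}\E\sup_B\Psi_x=\frac r{n\ell}\big(\mathcal H(n)+O(1)\big).
\]
Letting $n\to\infty$ gives $ra^2/2$.
\end{proof}

\section*{D) Valleys in dimension $d\ge2$}

Put $q=I^{1/3}$ and $\varrho=q^{-5/4}$. Write $Y\prec b$, or $Y=O_\prec(b)$, if $\Q(|Y|>I^\eta b)$ is negligible for every $\eta>0$. Lemma \ref{size} says that $s\prec q$ and $q^2\prec a$. We omit the time $t$ from $Z$ and $h$. Let $X$ be Brownian motion with generator $\Delta$ and expectation $\mathbf E$. Then
\[
Z(x)=\mathbf Ee^{H(x)-R(0)t},\qquad H(x)=\int_0^t\xi(t-\tau,x+X_\tau)\,d\tau .
\]
Let $\av\cdot$ be the polymer average, with weight proportional to $e^{H(0)}$. The main step is the following.

\begin{lemma}\label{hess}
Outside an event of negligible $\Q$-probability, uniformly in $|x|\le4\varrho$,
\[
Z(x)=(1+o(1))Z(0),\qquad\nabla^2Z(x)=\frac{aR(0)}d\,Z(0)\,(\mathrm{Id}+o(1)),
\]
with deterministic bounds on the $o(1)$ terms.
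\end{lemma}

\subsection*{D.1) Bounds on derivatives}

We begin with a crude bound. Let $T_0$ be the $C^2$ norm of $H$ on a unit cube. For a fixed path, $H$ is a smooth Gaussian field, so $T_0$ has Gaussian tails. Put $\Theta=\log\mathbf Ee^{3T_0}$, so that $\P(\Theta>y)\le Ce^{-y}$. By Jensen's inequality, on the cube,
\begin{equation}\label{crude}
|h|+|\nabla h|+|\nabla^2Z/Z|^{1/2}\le C(1+\Theta).
\end{equation}
Also $\E\sup\Psi_x^2\le e^{Ca^2}$ and $M\ge e^{-I}$. By Cauchy--Schwarz, $\E[\Theta^4\sup\Psi_x;\Theta>I^C]\le e^{-I}M$ for large $C$. In particular $h(0)$ and $\nabla^2Z(0)/Z(0)$ have second moments at most $I^C$ under $\Q$.

By Lemma \ref{dom}(c) and \eqref{M}, $\Q(|h(0)-s|>I^{2c_0}/a)$ is negligible. On the complementary event, $d\Q/d\P\le e^{2I}$.

For $q^{-2}\le\tau\le q^{-1}$, let $J_\tau=\sup_{\tau'\le\tau}|X_{\tau'}|$. Let $T_\tau$ be the $C^3$ norm on the unit ball of
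\[
\Xi(x)=\int_0^\tau\xi\big(t-\tau',X_{\tau'}+(1-\tau'/\tau)x\big)d\tau' .
\]
For small $c$, uniformly in $\tau$,
\begin{equation}\label{JT}
\log\av{e^{cJ_\tau^2/\tau}}\prec q,\qquad\log\av{e^{cT_\tau^2/\tau}}\prec q^3 .
\end{equation}
To see this, note that $Z(0)\av{e^{cJ_\tau^2/\tau}}$ is a partition function with bounded mean. By FKG its $\Q$-mean is bounded too. Next, $Z(0)\av{e^{cT_\tau^2/\tau}}$ has bounded $\P$-mean, by Cauchy--Schwarz and the Gaussian tails of $T_\tau/\sqrt\tau$. So it exceeds $e^{3I}$ with negligible $\Q$-probability. Both bounds now follow from $h(0)\prec q$.

The Cameron--Martin formula for the path gives
\begin{equation}\label{CM}
\frac{Z(x)}{Z(0)}=\av{e^{\Phi(x)}},\qquad\Phi(x)=\frac{x\cdot X_\tau}{2\tau}-\frac{|x|^2}{4\tau}+\Xi(x)-\Xi(0).
\end{equation}
Take $\tau=1/q$. On the unit ball, the derivatives of $\Phi$ of orders $1$ to $3$ are bounded by $CY$, where $Y=q+qJ_\tau+T_\tau$. By \eqref{JT}, $\log\av{e^{cY^2/q}}\prec q$. Hence $\av{Y^ke^{C\varrho Y}}\prec q^k$, and
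\begin{equation}\label{deriv}
\sup_{|x|\le4\varrho}|\nabla^kZ(x)|/Z(0)\prec q^k,\qquad k=1,2,3 .
\end{equation}
On this ball, $Z/Z(0)$ therefore varies by $O_\prec(q^{-1/4})$, and $\nabla^2Z/Z(0)$ varies by $O_\prec(q^{7/4})$. It remains to identify the matrix $\mathsf H=\nabla^2Z(0)/Z(0)$.

\subsection*{D.2) The Hessian is deterministic}

Let $\tau_1=q^{-3/2}$ and use \eqref{CM} with $\tau\in[\tau_1,2\tau_1]$. At $x=0$ we have $\mathsf H=\av{\nabla\Phi\otimes\nabla\Phi}+\av{\nabla^2\Phi}$. By \eqref{JT}, $\av{T_\tau^2}\prec q^{3/2}$, and so $\av{\nabla^2\Phi}\prec q^{3/2}$. Then \eqref{deriv} gives $\av{|\nabla\Phi|^2}\prec q^2$. By Cauchy--Schwarz,
\begin{equation}\label{vel}
\mathsf H=\frac{\av{X_\tau\otimes X_\tau}}{4\tau^2}+O_\prec(q^{7/4}).
\end{equation}

Fix indices $i,j$. Choose $g$ supported at times $t-\tau$ with $\tau\in[\tau_1,2\tau_1]$, and such that
\[
\sqrt2\,(\varphi*g)(t-\tau,y)=\frac{y_iy_j}{4\tau^2\tau_1}\qquad\text{for }|y|\le1 .
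\]
A quadratic polynomial cut off outside a fixed ball does this, with $\|g\|_2\le C\tau_1^{-5/2}=Cq^{15/4}$. Put $A=\sqrt2\int(\varphi*g)(t-\tau,X_\tau)\,d\tau$. Then $|A|\le CJ_{2\tau_1}^2/\tau_1^2$.

By \eqref{JT}, paths with $J_{2\tau_1}>1$ contribute $O_\prec(1)$ to these averages. We average \eqref{vel} over $\tau$, which is legitimate by Fubini's theorem and the polynomial bound on $\av{J_{2\tau_1}^2}$. This gives $\mathsf H_{ij}=\av A+O_\prec(q^{7/4})$, and in particular $\av A\prec q^2$.

Let $\lambda=\pm q^{-15/4}$, and let $h^\lambda$ be the height at $0$ for the noise $W+\lambda g$. By \eqref{JT},
\[
h^\lambda-h(0)=\log\av{e^{\lambda A}}=\lambda\av A+O_\prec(\lambda^2q^5).
\]
The Cameron--Martin formula for the noise gives the exact identity
\[
\E_\Q\exp\big(V(h(0))-V(h^\lambda)-\lambda W(g)\big)=e^{\lambda^2\|g\|_2^2/2}\le C .
\]
So the negative part of $V(h^\lambda)-V(h(0))+\lambda W(g)$ is $O_\prec(1)$. Divide by $a|\lambda|$, use both signs of $\lambda$, and recall that $|V'/a-1|\le I^{-c_0}$. We obtain
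\[
\av A+W(g)/a\prec q^{7/4}+I^{-c_0}q^2 .
\]
By Lemma \ref{convex}(c), $(W(g)-\E_\Q W(g))/a\prec q^{7/4}$. Hence $\mathsf H$ is within $o(a)$ of a deterministic matrix, outside an event of negligible $\Q$-probability. By the second moment bound in D.1, we may take this matrix to be $\E_\Q\mathsf H$. It is a multiple of the identity, because $\varphi$ is radial.

\subsection*{D.3) The trace of the Hessian}

Keep $\Psi$ fixed and vary $t$. It\^o's formula gives
\begin{equation}\label{ito}
\partial_t\log M=R(0)\,\E_\Q[V'^2+V'-V'']-\E_\Q[V'\operatorname{tr}\mathsf H].
\end{equation}
The left side is nonnegative, by Lemma \ref{convex}(d). We bound it above by a comparison in the spirit of \cite{Junk}. Let $Z_\beta=e^{h_\beta}$ be the solution with noise $\beta\xi$, and let $\beta\ge1$.

After a change of time, $Z_1(\beta^2t,0)$ is a partition function of duration $t$ with noise $\beta\xi$ and path $X+X'$. Here $X'$ is an independent Brownian motion with generator $(\beta^2-1)\Delta$. Translating the noise along a fixed path $X'$ preserves its law. So Jensen's inequality gives
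\[
\E\Psi(Z_1(\beta^2t,0))\le\E\Psi(Z_\beta(t,0)).
\]
Differentiating at $\beta=1$ gives $2t\,\partial_t\log M\le-\E_\Q[V'\partial_\beta h_\beta]$.

The function $h_\beta+\beta^2R(0)t$ is convex in $\beta$ and vanishes at $0$. Hence $-\partial_\beta h_\beta\le R(0)t-h(0)$ at $\beta=1$. It follows that $\partial_t\log M\prec aq$, which is $o(a^2)$. Now \eqref{ito} and D.2 give $\E_\Q\operatorname{tr}\mathsf H\sim aR(0)$. This proves Lemma \ref{hess}.

\subsection*{D.4) Proof of Proposition \ref{count} in case (II)}

Fix $x$. Let $g(t-\tau,\cdot)=\varphi-\varphi(\cdot-x)$ for $0\le\tau\le\varrho$, and $g=0$ otherwise. Then $\|g\|_2^2=2\varrho(R(0)-R(x))$, and $R(0)-R(x)\ge c\min(|x|^2,1)$. By Lemma \ref{convex}(c) and stationarity,
\[
\E_{\Q_x}W(g)-\E_\Q W(g)=\sqrt2\,\E_\Q\Big[V'\int_0^\varrho\av{2R(X_\tau)-R(X_\tau-x)-R(X_\tau+x)}\,d\tau\Big].
\]
The expression in angle brackets equals $2(R(0)-R(x))(1+O(\min(|X_\tau|,1)))$. By \eqref{JT}, $\av{J_\varrho}\prec q^{-1/8}$. So the two means differ by at least $a\|g\|_2^2$. Splitting according to the side of their midpoint on which $W(g)$ falls, we get
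\begin{equation}\label{sep2}
\E\min(\Psi_0,\Psi_x)\le4M\exp\big(-ca^2\varrho\min(|x|^2,1)\big).
\end{equation}
For $|x|\ge\varrho$ this is a negligible multiple of $M$, since $a^2\varrho^3\ge q^{1/4-o(1)}$.

By \eqref{crude} we may assume $|\nabla h|\le I^C$ on the cubes considered, at the cost of a negligible multiple of $M$. Choose a grid of polynomially small mesh, finer than $\varrho/d$, on whose cells $\Psi_x$ then varies by at most a factor $2$. Summing \eqref{sep2} over pairs of grid points proves (ii).

For (i), fix $A$ with $I^{-A}r^d\N\to0$. Let $x_0$ maximize $\Psi_x$ over the grid points of $B$. We may assume that the conclusion of Lemma \ref{hess} holds around $x_0$. We may also assume that $\Psi_x\le I^{-A}\Psi_{x_0}$ at all grid points of $B$ with $|x-x_0|\ge\varrho$. Indeed, summing Lemma \ref{hess} and \eqref{sep2} over the grid shows that the opposite events contribute a negligible multiple of $M$ to $\E\sup_B\Psi_x$.

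A minimizer $x_*$ of $h$ on $B$ is then within $2\varrho$ of $x_0$. Since $\nabla Z(x_*)\cdot(x-x_*)\ge0$ for $x\in B$, Taylor's formula gives
\[
\Psi_x\le\Psi_{x_*}\exp\Big(-(1+o(1))\frac{a^2R(0)}{2d}|x-x_*|^2\Big),\qquad x\in B,\ |x-x_0|\le4\varrho .
\]
This is an equality if $x_*$ is an interior point. As $a\varrho\to\infty$, integration gives
\[
\N\int_B\Psi_x\,dx\le(1+o(1))\sup_B\Psi_x,
\]
with asymptotic equality when $x_*$ is at distance at least $1$ from $\partial B$. By Lemma \ref{dom}(b), the mean of the supremum over the remaining boundary layer is at most $Cr^{d-1}a^dM=o(\N r^dM)$. Since $\E\int_B\Psi_x\,dx=r^dM$, part (i) follows.\qed

\section*{E) Details in deriving Corollary \ref{cor}}

We work with $d=1$ and white noise. It suffices to prove, for every $z<0$ and $u=(z-\frac1{12})t$, that
\begin{equation}\label{flat}
t^{-2}\log F(u)\to-2\Phi_-(z).
\end{equation}
Indeed the left side is concave in $z$, so its derivative converges locally uniformly as well. This gives $(s+\frac t{12})/t\to z$ and $a/t\to2|\Phi_-'(z)|$ at the $z$ of the corollary, and Theorem \ref{main} applies. The same factor $2$ between flat and droplet data appears in the far tail of weak-noise theory \cite{KMS}. We deduce \eqref{flat} from the droplet result by reflection in time.

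Let $Z_1=G(0,0;t,\cdot)$ and $Z_2=G(t+1,\cdot\,;2t+1,0)$. These are independent with the same law, and $\int Z_i$ has the law of $Z(t,0)$. Put
\[
G_*=G(0,0;2t+1,0)=\iint Z_1(x)G(t,x;t+1,y)Z_2(y)\,dx\,dy .
\]
By \cite[Theorem 1.1]{Tsai}, stated above \eqref{Phi}, we have $\P(\log G_*\le2u+O(1))=\exp(-4t^2\Phi_-(z)+o(t^2))$.

Since $\E[G_*|Z_1,Z_2]\le\int Z_1\int Z_2$, we have $F(u)^2\le2\P(G_*\le2e^{2u})$. This is the upper bound in \eqref{flat}.

For the lower bound, fix $\eta>0$ and a large $C_2$. Let $Y_i(j)=\log\int_j^{j+1}Z_i$ for integers $|j|\le C_2t$. Then $G_*\ge e^{Y_1(j)+Y_2(j)}\bar G_j$, where $\bar G_j$ is an average of the middle kernel over $[j,j+1]^2$, with weights independent of it.

At time $1$, \cite{CG1} gives $\P(\log\Gamma\le-y)\le Ce^{-cy^{5/2}}$. So $\E\bar G_j^{-k}\le e^{Ck^{5/3}}$ for $k\ge1$, by Jensen's inequality. Taking $k=t^{1.1}$ shows that $t^{-2}\log\P(\bar G_j\le e^{-\eta t})\to-\infty$. Also $\P(\max_{i,j}Y_i(j)>t)\le2e^{-t}$. By FKG, with probability at least $\exp(-4t^2\Phi_-(z)-o(t^2))$ we therefore have
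\[
Y_1(j)+Y_2(j)\le2u+\eta t\quad\text{and}\quad Y_i(j)\le t\qquad\text{for all }i,j .
\]

On this event, round $\max(Y_i(j),2u-t)$ up to an integer. There are only $e^{O(t\log t)}$ possible outcomes. So there are deterministic $f_1,f_2$ with $f_1+f_2\le2u+\eta t+2$ and
\[
\P(Y_1\le f_1)\,\P(Y_2\le f_2)\ge\exp\big(-4t^2\Phi_-(z)-o(t^2)\big).
\]
By Lemma \ref{convex}(a), $\P(Y_1\le\frac12(f_1+f_2))\ge\exp(-2t^2\Phi_-(z)-o(t^2))$.

For large $C_2$, the mass of $Z_1$ outside the chosen intervals has mean at most $e^u/2$. One more use of FKG gives $F(u+\eta t)\ge\exp(-2t^2\Phi_-(z)-o(t^2))$. Since $\Phi_-$ is continuous and $\eta$ is arbitrary, \eqref{flat} follows.\qed

\begin{thebibliography}{99}\small
\bibitem{KPZ} M. Kardar, G. Parisi and Y.-C. Zhang, Phys. Rev. Lett. \textbf{56}, 889 (1986).
\bibitem{ACQ} G. Amir, I. Corwin and J. Quastel, Comm. Pure Appl. Math. \textbf{64}, 466 (2011).
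\bibitem{SMP} P. Sasorov, B. Meerson and S. Prolhac, J. Stat. Mech. 063203 (2017).
\bibitem{CGKLT} I. Corwin, P. Ghosal, A. Krajenbrink, P. Le Doussal and L.-C. Tsai, \emph{Coulomb-gas electrostatics controls large fluctuations of the KPZ equation}, arXiv:1803.05887.
\bibitem{Tsai} L.-C. Tsai, \emph{Exact lower tail large deviations of the KPZ equation}, Duke Math. J. \textbf{171} (2022), arXiv:1809.03410.
\bibitem{CC} M. Cafasso and T. Claeys, \emph{A Riemann--Hilbert approach to the lower tail of the KPZ equation}, arXiv:1910.02493.
\bibitem{CG1} I. Corwin and P. Ghosal, \emph{Lower tail of the KPZ equation}, Duke Math. J. \textbf{169} (2020), arXiv:1802.03273.
\bibitem{CG2} I. Corwin and P. Ghosal, \emph{KPZ equation tails for general initial data}, Electron. J. Probab. \textbf{25} (2020), arXiv:1810.07129.
\bibitem{CJK} D. Conus, M. Joseph and D. Khoshnevisan, \emph{On the chaotic character of the stochastic heat equation, before the onset of intermittency}, Ann. Probab. \textbf{41} (2013).
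\bibitem{Chen} X. Chen, \emph{Spatial asymptotics for the parabolic Anderson models with generalized time-space Gaussian noise}, Ann. Probab. \textbf{44} (2016).
\bibitem{BB} R. Basu and S. Bhattacharjee, \emph{Limit theorems for extrema of Airy processes}, preprint (2024).
\bibitem{Pu} F. Pu, \emph{Spatial minimum of the stochastic heat equation with flat initial data}, arXiv:2612.01117.
\bibitem{LLR} M. R. Leadbetter, G. Lindgren and H. Rootz\'en, \emph{Extremes and Related Properties of Random Sequences and Processes}, Springer (1983).
\bibitem{WA} J. Wehr and M. Aizenman, J. Stat. Phys. \textbf{60}, 287 (1990).
\bibitem{Pick} J. Pickands III, Trans. Amer. Math. Soc. \textbf{145}, 51 (1969).
\bibitem{DY} A. B. Dieker and B. Yakir, Bernoulli \textbf{20}, 1600 (2014).
\bibitem{AJRS} T. Alberts, C. Janjigian, F. Rassoul-Agha and T. Sepp\"al\"ainen, \emph{The Green's function of the parabolic Anderson model and the continuum directed polymer}, arXiv:2208.11255.
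\bibitem{Pre} A. Pr\'ekopa, Acta Sci. Math. (Szeged) \textbf{34}, 335 (1973).
\bibitem{Ehr} A. Ehrhard, Math. Scand. \textbf{53}, 281 (1983).
\bibitem{EPW} J. D. Esary, F. Proschan and D. W. Walkup, Ann. Math. Statist. \textbf{38}, 1466 (1967).
\bibitem{BL} H. J. Brascamp and E. H. Lieb, J. Funct. Anal. \textbf{22}, 366 (1976).
\bibitem{PV} G. Paouris and P. Valettas, \emph{A Gaussian small deviation inequality for convex functions}, Ann. Probab. \textbf{46} (2018).
\bibitem{Junk} S. Junk, \emph{Comparison of partition functions in a space-time random environment}, J. Stat. Phys. \textbf{181} (2020).
\bibitem{KMS} A. Kamenev, B. Meerson and P. V. Sasorov, Phys. Rev. E \textbf{94}, 032108 (2016).
\end{thebibliography}

\end{document}
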